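# WORST-CASE COST OF APPROACHING APPROXIMATELY STATIONARY POINTS OF PARTIALLY SEPARABLE NONSMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lukšan and Vlček proved that the cluster points of their partitioned variable metric method are Clarke stationary. We ask what rate any method of this kind can guarantee. The objective is a sum of possibly nonconvex elements, each in at most $k\ge2$ variables. It is $L$-Lipschitz in the $l_1$ norm and has initial gap at most $\Delta$. The task is to come within $l_1$ distance $\delta$ of a point having a subgradient of $l_\infty$ norm at most $\varepsilon$. Fix $k$ and let $L/\varepsilon$ and $\Delta/(\varepsilon\delta)$ be sufficiently large. We prove that every method, even a randomized one, needs $\Omega((L/\varepsilon)^k)$ evaluations of all elements. The hard functions are sums of absolute values of smooth functions, with a number of variables polynomial in $L/\varepsilon$. If only evaluations are counted, tabulating the elements attains this bound up to logarithmic factors.

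**Key words:** *nonsmooth optimization, partially separable problems, Clarke stationarity, evaluation complexity, lower bounds, oriented percolation*

**Mathematics Subject Classification:** *65K05, 90C26, 90C60*

## 1 Introduction

Large nonsmooth problems often have an objective function of the form

$$F(x)=\sum_{i=1}^m f_i(x),\qquad x\in R^n, \tag{1}$$

where each element $f_i$ is locally Lipschitz and depends on a known set of at most $k$ variables. A standard example is the $l_1$ fit with smooth residuals $r_i$,

$$F(x)=\sum_{i=1}^m |r_i(x)|. \tag{2}$$

One *evaluation* supplies the value and a subgradient of every element at a trial point.

Partitioned variable metric methods [11] are designed to use this elementwise information. Lukšan and Vlček [16] extended them to nonsmooth functions (1). They proved, under a boundedness assumption, that every cluster point $x^*$ satisfies $0\in\partial F(x^*)$, where $\partial$ is the Clarke subdifferential [6]. In their experiments with functions (2), the total number of evaluations changes little between $n=50$ and $n=1000$. Their theorem gives no rate. We ask what rate could be added to it, for their method or for any replacement.

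Let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$. A point $y$ is *$\varepsilon$-stationary* if $\|g\|_*\le\varepsilon$ for some $g\in\partial F(y)$. A point $x$ is a *$(\delta,\varepsilon)$-solution* if $\|x-y\|\le\delta$ for some $\varepsilon$-stationary $y$. We denote by $\mathcal F_k(L,\Delta)$ the class of functions (1) satisfying

$$|F(x)-F(y)|\le L\|x-y\|,\qquad F(0)-\inf F\le\Delta .$$

Unless stated otherwise, $\|\cdot\|$ is the $l_1$ norm, so subgradients are measured in the $l_\infty$ norm. This choice suits large sparse problems. If the elements have bounded Lipschitz constants and each variable occurs in boundedly many elements, then $L$ stays bounded as $n$ grows, whereas the Euclidean Lipschitz constant can grow like $\sqrt n$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$.

For unstructured Lipschitz functions in the Euclidean norm, Kornowski and Shamir [15] proved that a $(\delta,\varepsilon)$-solution can cost exponentially many evaluations in $n$, even for fixed $\delta$ and $\varepsilon$. The weaker Goldstein criterion, which allows convex combinations of nearby subgradients, admits dimension-free randomized methods [17]. Further lower bounds for unstructured functions are given in [7], [13], [14]. For partially separable functions, complexity bounds are known for convex elements [8] and for smooth elements with explicit singular terms [5]. For $(\delta,\varepsilon)$-solutions in the class (1), the closest lower bound we know comes from applying [15] to a single element. It is exponential in $k$ at one fixed accuracy.

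We prove that $\Omega((L/\varepsilon)^k)$ evaluations are necessary for every $k\ge2$, provided that $L/\varepsilon$ and $\Delta/(\varepsilon\delta)$ are large enough and $n$ may grow polynomially with $L/\varepsilon$. This holds already for functions (2) with a single stationary point. We also prove an upper bound that matches up to logarithmic factors. The exponent $k$ is caused by the coupling of the elements. For one element, or for elements with disjoint variables, the trapping technique of [3], [12] gives exponent $k-1$.

The construction uses the familiar idea of a chain whose links are discovered one after another (see [4]). Such chains are usually concealed by a random rotation, which would destroy partial separability. We conceal ours by narrow wells and by the standard device of splitting a secret into two additive shares. A known theorem on oriented percolation then controls accidental discoveries.

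Section 2 defines the hard functions and Section 3 proves the lower bound. Section 4 gives the upper bounds and the conclusions.

## 2 Description of the hard functions

The variables are attached to the nodes of a layered graph. Each node has a secret address, chosen among at least $N^k$ possibilities, and its steep elements are nonconstant only near this address. They store shares of two addresses in the next layer. Each address is determined by two shares, stored at different nodes, and weak coupling terms drive the variables of a node towards it.

Fix integers $k\ge2$, $N\ge20$, $w\ge2$ and put $\sigma=1/(64N)$. Choose three $C^\infty$ functions of one variable.

- The function $h$ is even and convex, vanishes at $0$, is positive elsewhere, and satisfies $h'=1$ on $[1,\infty)$.
- The function $\tau$ has period $1$ and satisfies $\tau(0)=0$, $|\tau'|\le16N$, and $\tau(t)=8N(t-\frac12)$ on $[\frac14,\frac34]$. To obtain it, complete $\tau'$ on $[-\frac14,\frac14]$ smoothly by an even function with values in $[-16N,8N]$ and mean value $-8N$.
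- The function $\chi_0$ is even, equals $1$ on $[-4,4]$, vanishes outside $(-6,6)$, and satisfies $-1\le\chi_0'\le0$ on $[0,\infty)$.

The coupling function of three scalars is

$$H(u,v,z)=h(z-\tau(v))-h(z-\tau(u))+h(z). \tag{3}$$

Each of its terms has at most two variables. If $u$ is an integer, then $H=h(z-\tau(v))$, so a small displacement of $v$ prescribes a large value of $z$. If $u=v$, then $H=h(z)$, so the oscillation of $\tau$ does not obstruct a joint movement of $u$ and $v$.

For $t\in R^k$ let $\chi(t)=\prod_{l}\chi_0(t_l)$, $D_0(t)=\|t\|_1$ and

$$D_c(t)=\Big|t_1+t_2-1-\frac{c}{8N}\Big|+\sum_{l=1}^k\Big(\big|t_l-\tfrac14\big|+\big|t_l-\tfrac34\big|\Big),\qquad 1\le c\le N .$$

On $[-6,6]^k$, all these functions are at most $14+13k\le20k$. The *wells* are

$$\Psi_c(t)=\chi(t)D_c(t)+20k\,(1-\chi(t)),\qquad 0\le c\le N. \tag{4}$$

**Nodes.** The nodes are the pairs $\alpha=(j,i)$ with layer $j\in\{0,\dots,2w-1\}$ and $i$ taken modulo $w$. For $j\ge1$, the first parent of $(j,i)$ is $(j-1,i)$ and the second parent is $(j-1,i+1)$.

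Every node has a vector of variables $u^\alpha\in R^k$ and an *address* $p^\alpha$. In layer $0$ we set $p^\alpha=0$. Every other node has a further vector of variables $z^\alpha\in R^k$ and two data vectors $a^\alpha,b^\alpha\in\{1,\dots,N\}^k$. Its address is

$$p^\alpha=b^\alpha-a^\alpha .$$

**Links.** For each node $\alpha$ outside layer $0$ and each $1\le l\le k$, we introduce two links.

| | owner | share $c$ | weight $\kappa$ | input $z'$ | output $z''$ |
|---|---|---|---|---|---|
| first link | first parent of $\alpha$ | $a^\alpha_l$ | $3$ | $0$ | $z^\alpha_l$ |
| second link | second parent of $\alpha$ | $b^\alpha_l$ | $1$ | $z^\alpha_l$ | $u^\alpha_l$ |

Thus a node owns at most $2k$ links. Each link has its own vector of variables $v\in R^k$. If $u$ and $p$ denote the vector and the address of its owner, the function of the link is

$$E=2\|v-u\|_1+4\Psi_c(v-p)+(\kappa+1)\sigma H(u_1,v_1,z')+\kappa\sigma H(u_2,v_2,z''). \tag{5}$$

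Collecting all the variables in $x$, we define

$$F(x)=7k\sum_\alpha\Psi_0(u^\alpha-p^\alpha)+\sigma\sum_{\alpha\text{ in layer }0}\ \sum_{l=1}^k h(u^\alpha_l)+\sum_{\text{links}}E. \tag{6}$$

The data $a^\alpha,b^\alpha$ enter only through the wells. The *wells of a node* are its term in the first sum of (6) and the wells of the links that it owns.

## 3 Properties of the hard functions

We first check that (6) belongs to the required class. Then we locate its approximately stationary points and show that they are hard to find.

**Lemma 1** *Up to an additive constant, function (6) has the form (2) with $C^\infty$ residuals in at most $k$ variables each. The index sets do not depend on the data, each variable occurs in at most $5k+3$ residuals, and $n,m=O(w^2)$. The function $F$ and all residuals are $160k^2$-Lipschitz. The level sets of $F$ are compact, and $F(0)-\inf F\le600k^2w^2$.*

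**Proof.** Each $D_c$ is a sum of absolute values of affine functions, and $0\le\chi\le1$. Hence $\Psi_0$ is a sum of $k+1$ absolute values of smooth functions, and $\Psi_c$, $c\ge1$, is a sum of $2k+2$ of them. Since $|\tau|\le8N$, the function $H+8N$ is the sum of the nonnegative smooth functions $h(z-\tau(v))$ and $h(z)-h(z-\tau(u))+8N$. This gives the form (2).

A variable $u^\alpha_l$ occurs in at most $(k+1)+2k+2k+2$ residuals, a variable $v_l$ in at most $2k+4$, and a variable $z^\alpha_l$ in four. There are $2w^2$ nodes, so $n,m=O(w^2)$.

The partial derivatives of $\Psi_c$ are bounded by $20k+3$. Those of the weighted terms $H$ in (5) are bounded by $4\sigma\cdot16N=1$. Hence those of $F$ are bounded by $7k(20k+3)+6k+1\le160k^2$. Those of a single residual are bounded by $140k^2$.

We have $H(u,v,z)\ge h(z)-16N|v-u|$. Therefore the part of (5) other than the well is at least $\|v-u\|_1+\sigma h(z'')$. The wells are nonnegative, and every variable $u^\alpha_l$ or $z_l^\alpha$ outside layer $0$ is the output of a link. Thus $F\ge0$ and its level sets are compact. At $x=0$ only the wells contribute, so $F(0)\le2w^2\cdot20k(7k+8k)$. □

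Put $\varepsilon_0=\sigma/(3k)=1/(192kN)$.

**Lemma 2** *At every $\varepsilon_0$-stationary point of function (6), one has $u^\alpha=p^\alpha$ for all nodes $\alpha$.*

**Proof.** Let $g\in\partial F(x)$ with $\|g\|_\infty\le\varepsilon_0$, and write $g[y]$ for the component belonging to a variable $y$. By the sum rule [6], $g$ is a sum of subgradients of the terms in (5) and (6). We fix one such representation.

By the product rule, a subgradient of $\Psi_c$ at $t$ has components

$$\chi(t)\xi_l+(D_c(t)-20k)\,\partial_l\chi(t),\qquad \xi\in\partial D_c(t). \tag{7}$$

Both summands are nonnegative if $t_l\ge4$ and nonpositive if $t_l\le-4$. If $\|t\|_\infty<4$, then (7) equals $\xi_l$.

Apart from its well, a link contributes

$$2s-\varphi(v_l)\ \text{ to }g[v_l],\qquad -2s+\varphi(u_l)\ \text{ to }g[u_l]. \tag{8}$$

Here $s\in[-1,1]$, and $s=\operatorname{sign}(v_l-u_l)$ if $v_l\ne u_l$. The function $\varphi(t)$ equals $(\kappa+1)\sigma h'(z'-\tau(t))\tau'(t)$ for $l=1$, equals $\kappa\sigma h'(z''-\tau(t))\tau'(t)$ for $l=2$, and vanishes for $l>2$. In all cases $|\varphi|\le1$.

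Besides its well and the links owned by $\alpha$, the variable $u_l^\alpha$ occurs in one *incoming term*. This is $\sigma h(u^\alpha_l)$ in layer $0$, and otherwise the last term of the link with output $u^\alpha_l$. We show by induction on the layer that the incoming term contributes

$$\sigma h'(u^\alpha_l-q)\ \text{ to }g[u^\alpha_l],\quad\text{for some }q\text{ with }|q-p^\alpha_l|<3. \tag{9}$$

This is clear in layer $0$. Assume it for a given layer, and consider a node of that layer with vector $u$ and address $p$.

*(a) The variables lie close to the address.* Fix $l$. Let $M$ be the largest of the numbers $u_l$ and $v_l$, where $v$ runs over the links owned by the node. Suppose that $M\ge p_l+4$. By (7), the wells contribute nonnegatively to the component of every one of these variables that equals $M$.

If $u_l<M$, some link has $v_l=M>u_l$. Then (8) gives $g[v_l]\ge1$, which is impossible.

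If $u_l=M$, add up the components of $g$ over those of the variables that equal $M$. A link with $v_l=M$ contributes zero through (8), and a link with $v_l<M$ contributes at least $1$. The incoming term contributes $\sigma$ by (9). So the sum is at least $\sigma$. But it has at most $2k+1$ summands, and $(2k+1)\varepsilon_0<\sigma$.

Hence $M<p_l+4$. The same argument with reversed signs applies to the minimum. Therefore $\|u-p\|_\infty<4$, and $\|v-p\|_\infty<4$ for all links owned by the node.

*(b) The wells fix the variables.* If $u_l\neq p_l$, then (7)–(9) give $|g[u_l]|\ge7k-3\cdot2k-\sigma>\varepsilon_0$. Hence $u=p$.

Consider an owned link and put $t=v-p$. By (7) and (8), $|g[v_l]-4\xi_l|\le3$ with $\xi\in\partial D_c(t)$. Thus $|\xi_l|<1$ for all $l$. If some $t_l$ were outside $[\frac14,\frac34]$, we would have $|\xi_l|\ge2-1$. So $t\in[\frac14,\frac34]^k$.

If $t_1+t_2>1+c/(8N)$, the larger of $t_1,t_2$ exceeds $\frac14$, and its component of $\xi$ is at least $1$. If $t_1+t_2<1+c/(8N)$, the smaller one is below $\frac34$, and its component is at most $-1$. Consequently equality holds. Since $p$ is an integer vector, this means

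$$\tau(v_1)+\tau(v_2)=c. \tag{10}$$

*(c) An owned link subtracts its input from its share.* We claim that

$$-1\le z'\le N+2\quad\Longrightarrow\quad|\tau(v_1)-z'|<1\ \text{ and }\ |\tau(v_2)-(c-z')|<1. \tag{11}$$

By (b), $s=1$ in (8) and $\sigma\tau'(v_l)=\frac18$. Therefore

$$g[v_1]-g[v_2]=4(\xi_1-\xi_2)-\frac{\kappa+1}{8}\,h'(z'-\tau(v_1))+\frac{\kappa}{8}\,h'(z''-\tau(v_2)). \tag{12}$$

The first term of $D_c$ contributes equally to $\xi_1$ and $\xi_2$.

Suppose that $\tau(v_1)\ge z'+1$. Then $\tau(v_1)\ge0$, and $\tau(v_2)\le N$ by (10). Hence $t_1>\frac14$ and $t_2<\frac34$, which implies $\xi_1\ge\xi_2$. So (12) is at least $\frac18$.

Suppose that $\tau(v_1)\le z'-1$. Then $\tau(v_1)\le N+1$ and $\tau(v_2)\ge-N$. Hence $t_1<\frac34$ and $t_2>\frac14$, which implies $\xi_1\le\xi_2$. So (12) is at most $-\frac18$.

Both cases contradict $2\varepsilon_0<\frac18$. Together with (10), this proves (11).

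*(d) The next layer.* Let $\alpha$ lie in the next layer and fix $l$. Let $v$ and $\tilde v$ be the vectors of the corresponding first and second link, and write $z=z^\alpha_l$. By (b), the vectors $u$ of both parents are integer vectors, and $\tau$ vanishes at integers. Thus (3) gives

$$g[z]=3\sigma h'(z-\tau(v_2))+2\sigma h'(z-\tau(\tilde v_1)).$$

Since $|g[z]|<\sigma$, we obtain $|z-\tau(v_2)|<1$. Applying (11) to the first link gives $|\tau(v_2)-a^\alpha_l|<1$, so $|z-a^\alpha_l|<2$. Hence (11) applies to the second link and yields

$$|\tau(\tilde v_2)-(b^\alpha_l-a^\alpha_l)|<3 .$$

The incoming term of $u^\alpha_l$ contributes $\sigma h'(u^\alpha_l-\tau(\tilde v_2))$. This proves (9) for the next layer. By induction, (b) holds at every node. □

**Remark 1** Function (6) has exactly one stationary point, which is its global minimizer. Indeed, let $g=0$ in the preceding proof. For $l>2$, the equation $2+4\xi_l=0$ forces $t_l=\frac14$. By (11), $t_1$ and $t_2$ lie strictly between $\frac14$ and $\frac34$. For each pair of links, the remaining unknowns $A=\tau(v_1)$, $z$ and $B=\tau(\tilde v_1)$ therefore form a stationary point of the convex function

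$$4h(A)+3h(z-a^\alpha_l+A)+2h(z-B)+h(B-a^\alpha_l).$$

Hence $A=0$ and $z=B=a_l^\alpha$. A global minimizer exists by Lemma 1.

For the lower bound we allow a stronger kind of evaluation than the one used in [16].

**Assumption 1** The method knows $n$, $m$, the index sets and the family from which $F$ is taken. In one evaluation it chooses a separate point for every residual. It receives information determined by the germ of that residual at that point, for example the value and all derivatives. After its last evaluation it returns an arbitrary point $\hat x$. Its computation and memory are unrestricted.

We use the following standard fact on oriented site percolation [9, Theorem 4.1]. *There is an absolute constant $\gamma\in(0,1)$ with this property. If the sites of $Z_+^2$ are blocked independently, each with probability at most $\gamma$, then with probability at least $19/20$ there is an infinite path of unblocked sites that starts at the origin and uses the steps $(1,0)$ and $(0,1)$.*

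Put

$$V=7k^2\,13^k,\qquad T=\Big\lfloor\frac{\gamma N^k}{2V}\Big\rfloor,\qquad w=T+2,\qquad \delta_0=\frac{w^2N}{40}. \tag{13}$$

**Lemma 3** *Let all vectors $a^\alpha,b^\alpha$ be independent and uniform on $\{1,\dots,N\}^k$. Let a deterministic method satisfy Assumption 1 and use at most $T$ evaluations. Then it returns a $(\delta_0,\varepsilon_0)$-solution for function (6) with probability at most $1/5$.*

**Proof.** We may assume that there are exactly $T$ evaluations. We give the method additional information by *opening* nodes. Opening a node discloses its address and the shares of all links that it owns, and so determines its wells completely. At the start, the nodes of layer $0$ are open and all others are closed.

The wells of a node $\alpha$ comprise at most $(k+1)+2k(2k+2)\le7k^2$ residuals. In a given evaluation, let $Z_\alpha$ be the set of integer vectors within $l_\infty$ distance $6$ of one of the points chosen for these residuals. Then $|Z_\alpha|\le V$. If $p^\alpha\notin Z_\alpha$, each of these residuals equals a known constant near its point.

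In every evaluation we first test the closed nodes one by one, announcing whether $p^\alpha\in Z_\alpha$. After all the tests, we open the nodes whose test was positive. The resulting history determines all answers received by the method.

Each item of the history restricts only one pair $(a^\alpha,b^\alpha)$. Hence the data consistent with a given history form a product set over the nodes, and the conditional distribution is uniform on this set.

Call a node *hidden* if it is closed and has a closed parent. For a hidden node, at least one of $a^\alpha,b^\alpha$ is undisclosed. If we condition also on the other one, the negative tests exclude at most $TV\le N^k/2$ of its values. Different values give different addresses. Therefore, for every set $Z$ determined by the history,

$$\Pr(p^\alpha\in Z\mid\text{history})\le\frac{2|Z|}{N^k}\qquad\text{if }\alpha\text{ is hidden}. \tag{14}$$

Call a node *lucky* if it has a positive test while it is hidden. For each evaluation and each node, consider the indicator that this happens then. By (14), each indicator equals $1$ with conditional probability at most $2V/N^k$, given the preceding ones. Generating them successively from independent uniform variables shows that they are dominated by independent Bernoulli variables with this parameter. So the set of lucky nodes is stochastically dominated by a set that contains each node independently with probability at most $2TV/N^k\le\gamma$.

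Let $\alpha_0=(j,i)$ be one of the $w^2$ nodes with $j\ge w$. Its ancestors $(j-d,i+e)$, $0\le e\le d\le T$, are distinct because $T<w$. We identify them with the sites $(d-e,e)\in Z_+^2$. By the percolation theorem, with probability at least $19/20$ there is a sequence $\alpha_0,\dots,\alpha_T$ without lucky nodes in which $\alpha_{d+1}$ is a parent of $\alpha_d$.

Suppose that such a sequence exists, and let $\alpha_{T+1}$ be a parent of $\alpha_T$. It lies outside layer $0$, so it is closed at the start. A node that is not lucky can be opened only if both its parents were open before the current evaluation. By downward induction, $\alpha_d$ is closed after $T+1-d$ evaluations, for $d=T+1,\dots,1$. Thus $\alpha_1$, and hence also $\alpha_0$, is closed at the end. We have shown that $\alpha_0$ is still hidden at the end with probability at least $19/20$.

Let $\hat u^\alpha$ be the part of $\hat x$ corresponding to $u^\alpha$. Apply (14) to the integer vectors within $l_\infty$ distance $N/20$ of $\hat u^{\alpha_0}$. Since $N\ge20$ and $k\ge2$, we obtain

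$$\Pr\Big(\|\hat u^{\alpha_0}-p^{\alpha_0}\|_\infty\le\frac N{20}\Big)\le\frac1{20}+2\Big(\frac1{10}+\frac1N\Big)^k\le\frac1{10}.$$

By Markov's inequality, with probability at least $4/5$ this event occurs for fewer than half of the $w^2$ nodes considered. In that case $\sum_\alpha\|\hat u^\alpha-p^\alpha\|_1>\delta_0$, and by Lemma 2 the point $\hat x$ is not a $(\delta_0,\varepsilon_0)$-solution. □

**Theorem 1** *For every $k\ge2$ there is a constant $c_k>0$ with the following property. Let $L,\Delta,\delta,\varepsilon>0$ satisfy*

$$\frac L\varepsilon\ge5\cdot10^6k^3,\qquad\frac{\Delta}{\varepsilon\delta}\ge5\cdot10^6k^3 .$$

*Then, for the $l_1$ norm, there is a finite family in $\mathcal F_k(L,\Delta)$, with common index sets and $n,m=O((L/\varepsilon)^{2k})$, such that:*

*(i) Every member has the form (2) with $L$-Lipschitz $C^\infty$ residuals, compact level sets and exactly one stationary point. Each variable occurs in at most $5k+3$ residuals.*

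*(ii) Let a deterministic or randomized method satisfy Assumption 1 and use at most $c_k(L/\varepsilon)^k$ evaluations. Then on some member it returns a $(\delta,\varepsilon)$-solution with probability at most $1/5$.*

**Proof.** Take $N=\lfloor L/(30720k^3\varepsilon)\rfloor\ge20$ and the parameters (13). Put $\theta=\delta/\delta_0$. The family consists of the functions

$$\hat F(x)=\frac{\theta\varepsilon}{\varepsilon_0}\,F(x/\theta),$$

where $F$ runs over the functions (6), shifted by the constant from Lemma 1. A point $x$ is a $(\delta,\varepsilon)$-solution for $\hat F$ exactly when $x/\theta$ is a $(\delta_0,\varepsilon_0)$-solution for $F$.

By Lemma 1, the Lipschitz constants of $\hat F$ and of its residuals are at most $160k^2\varepsilon/\varepsilon_0=30720k^3N\varepsilon\le L$. Since $\varepsilon_0\delta_0=w^2/(7680k)$, we also have

$$\hat F(0)-\inf\hat F\le600\cdot7680\,k^3\varepsilon\delta\le\Delta .$$

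The size of $n$ and $m$ and statement (i) follow from Lemma 1 and Remark 1.

Let $c_k=\gamma(61440k^3)^{-k}/(2V)$. Then every integer not exceeding $c_k(L/\varepsilon)^k$ is at most $T$. Apply Lemma 3 for each outcome of the random choices of the method. The success probability, averaged over the data, is at most $1/5$, and (ii) follows. □

## 4 Attainability of the bound

In this section we assume $\varepsilon\le L$ and $\varepsilon\delta\le\Delta$. Otherwise the origin is a $(\delta,\varepsilon)$-solution: either every point is $\varepsilon$-stationary, or a minimizer of $F+\varepsilon\|\cdot\|$ lies within distance $\delta$ of the origin. Thus Theorem 1 covers all nontrivial parameter values, up to factors depending on $k$. We write

$$\Lambda=\ln(2+mn)+\ln\frac L\varepsilon+\ln\frac\Delta{\varepsilon\delta}.$$

The following algorithm works in any $l_q$ norm, $1\le q\le\infty$. It accumulates penalty terms in the manner of the variational principles [10], [2] and of recursive regularization [1]. Partial separability allows $F$ to be tabulated on an exponentially large grid with few evaluations.

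**Algorithm 1**

**Data:** $J=\lceil\log_2(2\Delta/(\varepsilon\delta))\rceil$, $\mu=\varepsilon/(2J)$, $\eta=\mu/(8L)$ and
$$G=\{0\}\cup\{\pm(1-\eta)^s:\ s=0,1,\dots,\lceil\eta^{-1}\ln(n/\eta)\rceil\}.$$

**Step 0: Initiation.** Choose a smallest set $P\subset G^n$ on which the variables of each element take every combination of values from $G$. Set $x^0=0$, $F_0=F$ and $j=0$.

**Step 1: Tabulation.** Set $R_j=2^{-j}\Delta/\mu$ and evaluate the elements at the points of $x^j+R_jP$. This determines $F$ on the whole grid $x^j+R_jG^n$.

**Step 2: Grid minimization.** Set $F_{j+1}=F_j+\mu\|\cdot-x^j\|$, and let $x^{j+1}$ minimize $F_{j+1}$ on this grid.

**Step 3: Loop.** Increase $j$ by one. If $j=J$, return $x^J$. Otherwise go to Step 1.

**Theorem 2** *For every $l_q$ norm and every $F\in\mathcal F_k(L,\Delta)$, Algorithm 1 returns a $(\delta,\varepsilon)$-solution after $O((L/\varepsilon)^k\Lambda^{2k+2})$ evaluations. It uses only the values of the elements.*

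**Proof.** We show by induction that $F_j(x^j)-\inf F_j\le2^{-j}\Delta$. This holds for $j=0$.

The function $F_{j+1}$ is coercive and $2L$-Lipschitz. A minimizer $y$ of it satisfies $\inf F_j+\mu\|y-x^j\|\le F_j(x^j)$, so $\|y-x^j\|\le R_j$. Rounding a number $t\in[-1,1]$ towards zero to a point of $G$ changes it by at most $\eta|t|+\eta/n$. Hence some grid point lies within distance $2\eta R_j$ of $y$, and

$$F_{j+1}(x^{j+1})-\inf F_{j+1}\le4L\eta R_j=2^{-j-1}\Delta .$$

Now let $y$ minimize $F_J+\frac\varepsilon2\|\cdot-x^J\|$. Then $\frac\varepsilon2\|y-x^J\|\le2^{-J}\Delta\le\frac{\varepsilon\delta}2$, so $\|y-x^J\|\le\delta$. The terms added to $F$ have total Lipschitz constant at most $J\mu+\varepsilon/2=\varepsilon$. By the sum rule, $y$ is $\varepsilon$-stationary.

The size of $P$ is bounded by the usual random covering argument. Draw $\lceil|G|^k\ln(2m|G|^k)\rceil$ independent uniform points of $G^n$. Each of the at most $m|G|^k$ required combinations is missed with probability at most $1/(2m|G|^k)$, so some draw contains them all. Since $J=O(\Lambda)$ and $|G|=O(\Lambda^2L/\varepsilon)$, the total $J|P|$ is as stated. □

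For comparison, we record what happens without coupling. The proof is the parallel trap of [3], [12], adapted from smooth to Lipschitz functions.

**Theorem 3** *Let $F\in\mathcal F_k(L,\Delta)$ for the $l_1$ norm, and let its elements depend on pairwise disjoint sets of variables. Then $O((L/\varepsilon)^{k-1}\Lambda^k)$ evaluations suffice to find a $(\delta,\varepsilon)$-solution.*

**Proof.** We treat all elements simultaneously, each in its own variables. An element $f$ is $L$-Lipschitz and satisfies $f(0)-\inf f\le\Delta$. Put $J=k\lceil\log_{3/2}(6mk\Delta/(\varepsilon\delta))\rceil$ and $\mu=\varepsilon/(2J)$.

We maintain a box $Q$, a point $x\in Q$ and a $2L$-Lipschitz function $\Phi$ such that $\Phi>\Phi(x)$ on the boundary of $Q$. Initially $x=0$, $\Phi=f+\frac\varepsilon2\|\cdot\|_1$, and $Q$ is the cube with center $0$ and side $6\Delta/\varepsilon$.

In one step, take a longest side of $Q$, of length $s$, and the two cross-sections dividing it into thirds. Evaluate $\Phi$ on nets of $l_1$ radius $\mu s/(13L)$ in these cross-sections. This takes $O((L/\mu)^{k-1})$ evaluations. Replace $x$ by a point with the least value of $\Phi$ among $x$ and the net points.

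Next, discard an outer third of $Q$ whose distance from the new $x$ is at least $s/6$, and add $\mu\|\cdot-x\|_1$ to $\Phi$. The invariant persists on the old faces. On the new face, $\Phi-\Phi(x)\ge\mu s(\frac16-\frac2{13})>0$.

After $J$ steps, $Q$ has $l_1$ diameter at most $\delta/m$ and contains a local minimizer of $\Phi$ in its interior. These minimizers together form a local minimizer of $F$ plus an $\varepsilon$-Lipschitz function. This point is $\varepsilon$-stationary, and it lies within distance $\delta$ of the point formed by the final points $x$. □

We draw the following conclusions.

- The functions in Theorem 1 are of the type used in the experiments of [16], and their level sets are compact, so the convergence theorem of [16] applies to them. No choice of updates, aggregation, bundle size or line search can supplement that theorem with a bound $o((L/\varepsilon)^k)$ that holds for all $n$.
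- For $k\ge2$ the worst-case exponent is exactly $k$. In the worst case, element subgradients therefore save at most logarithmic factors over tabulation. This concerns evaluations only, since Step 2 of Algorithm 1 may need exponential time.
- By Theorem 3, no single element and no collection of independent elements can give exponent $k$.
- The lower bound uses the $l_1$ Lipschitz constant and a number of variables that grows with $L/\varepsilon$. Theorem 2 also holds for the Euclidean norm and for fixed $n$, but we do not determine the optimal exponent in those settings.
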